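\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[top=0.8in,bottom=1in,left=1in,right=1in]{geometry}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ho}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sk}{\operatorname{skew}}

\begin{document}
\title{Global Regularity and Bounded Gains for Adaptive Diffusive Coupling\\ in up to Three Space Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reaction-diffusion systems whose diffusion coefficient grows at each point in proportion to the squared gradient of the output. Shafi and Arcak showed that, under a passivity inequality on the Jacobian, this law synchronizes the outputs of bounded classical solutions in the mean square. They did not address whether such solutions exist, or whether the adaptation can concentrate an infinite gain at a point. We treat both questions on smooth bounded domains of dimension at most three, for smooth data of any size and a positive initial gain. We first derive a H\"older estimate for the gain whose constant does not depend on time. We then prove that the solution is global and classical when the passivity inequality holds on the whole state space. If the state remains in a compact subset of the convex region where the inequality holds, and the uncoupled components are strictly contracting, we further prove that the gain converges uniformly to a bounded profile and that the full state synchronizes uniformly in space. Bistable and FitzHugh--Nagumo media satisfy all of these hypotheses.
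\end{abstract}

\section{Introduction}

Sufficiently strong diffusion suppresses spatial differences in many nonlinear systems \cite{Hale,arcak11}, but the strength required depends on the reaction terms and on the geometry. Adaptive coupling removes the need to know either one: each link raises its own weight as long as it sees a disagreement. On a finite graph, a Lyapunov function that contains the squared weights shows at once that every weight remains bounded \cite{delellis,SA}; see also \cite{sun}.

Shafi and Arcak \cite{SA} carried this idea to reaction-diffusion PDEs, with the update law $\partial_tk=\gamma|\nabla y|^2$ for the diffusion coefficient $k$. They proved that the output $y$ of every bounded classical solution becomes spatially uniform in $L^2$. In the continuum, however, the Lyapunov function controls only $\int k^2$. In their graph example the largest weight accumulates on a bottleneck, and nothing in an integral bound prevents the PDE from accumulating an infinite gain on a set of measure zero. Since the gain is the leading coefficient of the equation, it is not even clear that the closed loop has a classical solution for all time.

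The same difficulty appears in an older literature. Without reaction terms, and with $\gamma=1$ and unit initial gain, the scalar closed loop is
\begin{equation}\label{gdk}
\partial_ty=\nabla\cdot\Big(\Big(1+\int_0^t|\nabla y|^2\,ds\Big)\nabla y\Big).
\end{equation}
Equations of this type were introduced in \cite{GDK} to describe a magnetic field diffusing into a conductor that it heats. Global generalized solutions for multidimensional equations of this family have been constructed by monotonicity and compactness methods \cite{Laptev,JK}, and \cite{Jang} surveys the subject, including the extensive one-dimensional theory. For a related network model, in which the state equation is elliptic, \cite{HMZ} constructs a global gradient flow with the conductivity in $L^2$. To our knowledge, no pointwise bound on the coefficient and no global classical solvability for large data has been proved for (\ref{gdk}) in three dimensions, or for the system of \cite{SA} in two or three.

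In this paper we obtain both in dimensions one, two and three, for smooth data and a positive initial gain. Theorem \ref{gainthm} bounds a H\"older norm of the gain by quantities that energy estimates can control. Theorem \ref{mainthm} applies this bound to the closed loop. It gives global classical solutions when the Jacobian inequality of \cite{SA} holds everywhere, with no growth condition on the reaction terms. When the state stays in a compact subset of the region where that inequality holds, and the components that do not diffuse are strictly contracting, it also gives uniform convergence of the gain and uniform synchronization of the full state. Neither the existence of the solution nor a bound on the gain is assumed.

The main obstacle is that the natural estimates are too weak in three dimensions. The equations $\nabla\cdot(k\nabla y)=0$ and $\partial_tk=|\nabla y|^2$ are invariant under a spatial dilation that leaves the size of $k$ unchanged, so even a bound on $\int|\nabla k|^2$ gives no control at small scales. We instead construct, around each point, a Lyapunov functional for the gain alone, with a weight slightly more singular than the inverse distance. Two of its ingredients have classical origins. Singular weights analyzed by spherical harmonics go back to Cordes \cite{Cordes} and were developed for systems by Koshelev \cite{Koshelev}. Lyapunov functions that are maxima of quadratic forms come from the stability theory of differential inclusions \cite{MP,GTHL}. Our contribution is a functional of this kind that is dissipated by the update law when the weighted inequality is applied to the field $k^{2/7}\nabla y$. No smallness of the oscillation of $k$ is needed.

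\section{The Adaptive Gain}\label{gainsec}

Throughout the paper, $\Omega\subset\R^r$ is a bounded connected domain with smooth boundary and unit normal $\hat n$, and $r\le3$. The functions $\gamma$ and $k_0$ are smooth and strictly positive on $\bar\Omega$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\Ho^\mu$ for H\"older spaces, and $K$ for constants that may change from line to line.

In this section the output need not come from any particular dynamics. Let $y:[0,T]\times\bar\Omega\to\R^p$ be continuous together with its first and second derivatives in the spatial variable $\xi$, and let $\nabla y_\ell\cdot\hat n=0$ on $\partial\Omega$ for $\ell=1,\cdots,p$. Define the gain by
\begin{equation}\label{update}
\partial_tk=\gamma(\xi)\sum_{\ell=1}^p|\nabla y_\ell|^2,\qquad k(0,\xi)=k_0(\xi),
\end{equation}
so that $k\ge\min k_0>0$, and denote the coupling terms by
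\begin{equation}\label{gdef}
g_\ell:=\nabla\cdot(k\nabla y_\ell),\qquad \ell=1,\cdots,p.
\end{equation}

\begin{theorem}\label{gainthm}
Let $r\le 3$. There exist an absolute constant $\mu>0$ and a constant $K$, depending only on $\Omega$, $\gamma$, $k_0$ and $p$, such that every $y$ as above satisfies
\begin{equation}\label{gainest}
\big\|k(T)^{11/14}\big\|^2_{\Ho^\mu(\bar\Omega)}\le K\Big(1+\int_\Omega k(T,\xi)^{11/7}d\xi+\int_0^T\|g(t)\|_6^2\,dt\Big).
\end{equation}
In particular, $K$ does not depend on $T$. \hfill$\Box$
\end{theorem}

The proof uses an integral inequality and a pointwise inequality, both involving the same quadratic form. At a point $\xi\in\R^3\setminus\{0\}$ we express vectors and matrices in an orthonormal frame $e_1,e_2,e_3$ with $e_1=\xi/|\xi|$. We write a vector as $\zeta=(\zeta_1,\zeta')$ with $\zeta'\in\R^2$, and split a $3\times3$ matrix $Z$ into the parts
\begin{equation}\label{parts}
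\begin{aligned}
Z_1&=Z_{11}, & Z_3&=(Z_{12},Z_{13}), & Z_5&=Z_{23}-Z_{32},\\
Z_2&=Z_{22}+Z_{33},\quad & Z_4&=(Z_{21},Z_{31}),\quad & Z_6&=(Z_{22}-Z_{33},\,Z_{23}+Z_{32}).
\end{aligned}
\end{equation}
Define
\begin{equation}\label{Qdef}
Q(Z):=768\,(Z_1Z_2-Z_3\cdot Z_4)+256\,Z_2^2+30\,|3Z_4-2Z_3|^2-\tfrac{209}{2}\big(|Z_6|^2-Z_5^2\big),
\end{equation}
which does not depend on the choice of $e_2$ and $e_3$. For a vector field $W$ our convention is $(\nabla W)_{ij}=e_j\cdot\partial_{e_i}W$. The first lemma states that $Q$ is almost nonnegative on gradients, on average with respect to the measure
$$dm:=|\xi|^{-1-2\mu}d\xi.$$

\begin{lemma}\label{intlem}
There is an absolute constant $K_0$ such that, for $0<\mu\le1/2000$ and every compactly supported Lipschitz field $W:\R^3\to\R^3$,
\begin{equation}\label{intineq}
\int Q(\nabla W)\,dm\ge-K_0\,\mu\int|\nabla W|^2dm.
\end{equation}
\end{lemma}

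\noindent{\bf Proof of Lemma \ref{intlem}:}
By mollification we may take $W$ smooth. We replace $W$ with $W-W(0)$, which leaves $\nabla W$ unchanged. Set $s=\log|\xi|$ and $Z=|\xi|\nabla W$, so that
$$\int Q(\nabla W)\,dm=\int_\R e^{-2\mu s}\int_{S^2}Q(Z)\,ds,$$
and likewise for $|\nabla W|^2$. The field $W$ is $O(e^s)$ as $s\to-\infty$ and is constant for large $s$. Thus the integrations by parts in $s$ below produce no boundary terms.

Let $Y$ range over a real orthonormal basis of spherical harmonics, with $-\Delta_SY=LY$ and $L\in\{0,2,6,12,\cdots\}$, and expand
$$W=\sum\big(a(s)\,Ye_1+b(s)\,\nabla_SY+c(s)\,e_1\times\nabla_SY\big),$$
where $b=c=0$ if $L=0$. In terms of the radial part $W_1$ and the tangential part $W'$, we have $Z_1=\partial_sW_1$, $Z_3=\partial_sW'$ and $Z_4=\nabla_SW_1-W'$. The tangential $2\times2$ block of $Z$ is the covariant derivative $\nabla_SW'$ plus $W_1I$. With a dot denoting $d/ds$, this gives
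\begin{align*}
Z_1&=\sum\dot aY, & Z_3&=\sum\big(\dot b\,\nabla_SY+\dot c\,e_1\times\nabla_SY\big),\\
Z_2&=\sum(2a-Lb)Y, & Z_4&=\sum\big((a-b)\nabla_SY-c\,e_1\times\nabla_SY\big).
\end{align*}
Moreover, $Z_5=\pm\operatorname{curl}_SW'$, and Bochner's formula on the unit sphere reads
$\int|\nabla_SW'|^2=\int\big((\operatorname{div}_SW')^2+(\operatorname{curl}_SW')^2-|W'|^2\big)$. Therefore
$$\int_{S^2}Z_5^2=\sum L^2c^2,\qquad\int_{S^2}|Z_6|^2=\sum L(L-2)(b^2+c^2).$$

For the first term of (\ref{Qdef}), these formulas yield
\begin{equation}\label{null}
\int_{S^2}(Z_1Z_2-Z_3\cdot Z_4)=\dot H,\qquad H:=\sum\Big(a^2-Lab+\frac L2(b^2+c^2)\Big).
\end{equation}
The summand with $L=0$ is $a^2$, which is controlled by $Z_2$. For $L\ge2$ the summand equals
$$(a-b)^2-(L-2)(a-b)b-\tfrac12(L-2)b^2+\tfrac12Lc^2,$$
which is controlled by the contributions of the same harmonic to $|Z_4|^2$ and $|Z_6|^2$. Hence $|H|\le K\int_{S^2}|Z|^2$ with an absolute constant. Since $\int e^{-2\mu s}\dot H\,ds=2\mu\int e^{-2\mu s}H\,ds$, the integral of the first term of (\ref{Qdef}) is bounded below by the right-hand side of (\ref{intineq}).

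It remains to show that the other terms of (\ref{Qdef}) have a nonnegative integral. Write $[h]^2=\int e^{-2\mu s}h^2ds$, and set $d=2a-Lb$ and $v=3(a-b)-2\dot b$. The terms containing $c$ are nonnegative, so each harmonic contributes at least
\begin{equation}\label{contrib}
D-\tfrac{209}2L(L-2)[b]^2,\qquad D:=256\,[d]^2+30L\,[v]^2.
\end{equation}
This is nonnegative for $L=0$ and $L=2$. For $L\ge6$ we use the identities
$$2v-3d=3(L-2)b-4\dot b,\qquad\int e^{-2\mu s}b\dot b\,ds=\mu[b]^2,$$
and the Cauchy--Schwarz inequality, to obtain
$$9(1-\mu)(L-2)^2[b]^2\le\big(9(L-2)^2-24\mu(L-2)\big)[b]^2\le[2v-3d]^2\le\Big(\frac9{256}+\frac4{30L}\Big)D.$$
Consequently,
$$(1-\mu)L(L-2)[b]^2\le\frac1{L-2}\Big(\frac L{256}+\frac4{270}\Big)D\le\Big(\frac3{512}+\frac1{270}\Big)D=\frac{661}{69120}\,D.$$
Because $\frac{209}2\cdot\frac{661}{69120}=\frac{138149}{138240}<1-\frac1{2000}$, the expression (\ref{contrib}) is nonnegative. \hfill$\Box$
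\medskip

We next introduce the density of the Lyapunov functional:
\begin{equation}\label{Phidef}
\Phi(\zeta):=\max\big\{A\zeta_1^2+A'|\zeta'|^2\ :\ (A,A')=(668,646)\ \mbox{or}\ (578,664)\big\}.
\end{equation}
We call a pair $(A,A')$ \emph{active} at $\zeta$ if it attains the maximum. The first pair is active when $|\zeta'|^2\le5\zeta_1^2$, and the second when $|\zeta'|^2\ge5\zeta_1^2$. Given a pair, we set $A_1=A$, $A_2=A_3=A'$, and
\begin{equation}\label{Gdef}
G(X,Z):=\sum_{i,j=1}^3A_i\big(4X_{ij}Z_{ij}-11X_{ij}^2\big).
\end{equation}
This expression will appear as the rate of change of the density. We denote the antisymmetric part of a matrix by $\sk$.

\begin{lemma}\label{ptlem}
There are absolute constants $c_0>0$ and $K_1$ with the following property. If $\zeta,W\in\R^3$, $X=\zeta W^T$, and $(A,A')$ is active at $\zeta$, then every $Z\in\R^{3\times3}$ satisfies
\begin{equation}\label{ptineq}
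G(X,Z)+Q(Z)\le-c_0\big(|X|^2+|Z|^2\big)+K_1\big(|\tr(Z+5X)|^2+|\sk(Z-2X)|^2\big).
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{ptlem}:}
It suffices to treat the case where $\tr(Z+5X)=0$ and $\sk(Z-2X)=0$. The general case then follows, with a smaller $c_0$, by applying this case to $Z-\sk(Z-2X)-\frac13\tr(Z+5X)I$ and using Young's inequality. We therefore assume that
\begin{equation}\label{constr}
Z_1=-Z_2-5(X_1+X_2),\qquad Z_4=Z_3+2(X_4-X_3),\qquad Z_5=2X_5.
\end{equation}
Since $X=\zeta W^T$, we have $X_1=\zeta_1W_1$, $X_2=\zeta'\cdot W'$, $X_3=\zeta_1W'$, $X_4=W_1\zeta'$, and
\begin{equation}\label{rankone}
X_3\cdot X_4=X_1X_2,\qquad|X_6|^2=X_2^2+X_5^2.
\end{equation}
In the notation (\ref{parts}), the form (\ref{Gdef}) becomes
\begin{align*}
G={}&A\big(4X_1Z_1+4X_3\cdot Z_3-11X_1^2-11|X_3|^2\big)\\
&+A'\big(4X_4\cdot Z_4+2X_2Z_2+2X_5Z_5+2X_6\cdot Z_6-11|X_4|^2-11X_2^2-11X_5^2\big).
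\end{align*}
Define $h_1=1920+2A$, $h_2=1920-A'$, $h_3=2A+588$ and $h_4=2A'-588$. Substituting (\ref{constr}) and (\ref{rankone}), we get
\begin{align*}
G+Q={}&-512Z_2^2-2(h_1X_1+h_2X_2)Z_2-738|Z_3|^2+2(h_3X_3+h_4X_4)\cdot Z_3\\
&-\tfrac{209}2|Z_6|^2+2A'X_6\cdot Z_6-31AX_1^2-11A'X_2^2-(11A-1080)|X_3|^2\\
&-(3A'-1080)|X_4|^2-(7A'-418)X_5^2-(20A+8A'+2160)X_1X_2.
\end{align*}
We complete the squares in $Z_2$, $Z_3$, $Z_6$ and use (\ref{rankone}) again:
\begin{equation}\label{squares}
G+Q=-512\Big(Z_2+\frac{h_1X_1+h_2X_2}{512}\Big)^2-738\Big|Z_3-\frac{h_3X_3+h_4X_4}{738}\Big|^2-\frac{209}2\Big|Z_6-\frac{2A'}{209}X_6\Big|^2-S,
\end{equation}
where
$$S=\beta_1X_1^2+\beta_2X_2^2+\beta_3|X_3|^2+\beta_4|X_4|^2+\beta_5X_5^2+\beta_0\,X_3\cdot X_4.$$
The following table gives each coefficient and an interval that contains it.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|c|c}
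 & formula & $A=668$, $A'=646$ & $A=578$, $A'=664$\\ \hline
$\beta_1$ & $31A-h_1^2/512$ & $(1,2)$ & $(-563,-562)$\\
$\beta_2$ & $11A'-2A'^2/209-h_2^2/512$ & $(-58,-57)$ & $(3,4)$\\
$\beta_3$ & $11A-1080-h_3^2/738$ & $(1252,1253)$ & $(1156,1157)$\\
$\beta_4$ & $3A'-1080-h_4^2/738$ & $(186,187)$ & $(169,170)$\\
$\beta_5$ & $7A'-418-2A'^2/209$ & $(110,111)$ & $(10,11)$\\
$\beta_0$ & $20A+8A'+2160-h_1h_2/256-h_3h_4/369$ & $(813,814)$ & $(442,443)$
\end{tabular}
\end{center}
If the first pair is active, then $X_2^2\le|\zeta'|^2|W'|^2\le5|X_3|^2$, and thus
$$S\ge X_1^2+110X_5^2+962|X_3|^2+186|X_4|^2-814|X_3||X_4|.$$
If the second pair is active, then $X_1^2\le|X_4|^2/5$, and thus
$$S\ge3X_2^2+10X_5^2+1156|X_3|^2+56|X_4|^2-443|X_3||X_4|.$$
Both right-hand sides are positive definite in the variables they contain, because
$$814^2=662596<715728=4\cdot962\cdot186,\qquad443^2=196249<258944=4\cdot1156\cdot56.$$
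The missing parts of $X$ are controlled by the inequality just used and by (\ref{rankone}). Hence $|X|^2\le KS$ in both cases. The three squares in (\ref{squares}) then control $Z_2$, $Z_3$, $Z_6$, and (\ref{constr}) controls $Z_1$, $Z_4$, $Z_5$. This proves (\ref{ptineq}). \hfill$\Box$
\medskip

\noindent{\bf Proof of Theorem \ref{gainthm}:}
We fix $\xi_0\in\bar\Omega$ and first transfer the problem to a ball in $\R^3$. Cover $\bar\Omega$ with finitely many charts, using Euclidean coordinates in the interior. Near $\partial\Omega$ use boundary normal coordinates, in which the last coordinate is the distance to the boundary. There the metric has no mixed normal-tangential entries, so (\ref{update}) and (\ref{gdef}) keep their form when $y$, $k$, $g$, $\gamma$ and the metric are reflected evenly across the boundary. The reflected $k$, $\gamma$ and metric are Lipschitz in $\xi$, and so is $\nabla y$ by the Neumann condition. If $r<3$, we add $3-r$ variables on which nothing depends. Finally, we make an affine change of variables that takes $\xi_0$ to the origin and the metric at $\xi_0$ to the identity, and we multiply $y$ and $g$ by $\gamma(\xi_0)^{1/2}$.

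Almost everywhere in a ball $|\xi|<\rho_0$, we now have
\begin{equation}\label{local}
\sum_{i,j}\sigma^{ij}\partial_i(k\,\partial_jy_\ell)+k\,\tau\cdot\nabla y_\ell=g_\ell,\qquad
\partial_tk=\sum_\ell\nabla y_\ell^T\,\hat\sigma\,\nabla y_\ell.
\end{equation}
The matrices $\sigma$ and $\hat\sigma$ are symmetric, Lipschitz and independent of $t$, with $\sigma(0)=\hat\sigma(0)=I$ and $\hat\sigma\ge I/2$, and the vector $\tau$ is bounded. The radius $\rho_0$ and all of these bounds are uniform in $\xi_0$.

Set $\mu=\min\{1/2000,\,c_0/(4K_0)\}$, and let $\rho<\min\{\rho_0,1\}$ be a radius to be selected. Take a smooth cutoff $0\le\chi\le1$ that is supported in $|\xi|<\rho$ and equals one for $|\xi|\le\rho/2$. Define
$$\zeta:=\frac{\nabla k}{7k},\qquad\eta:=\chi\,k^{11/14}\zeta=\frac2{11}\,\chi\,\nabla k^{11/14},$$
and introduce the Lyapunov functional
\begin{equation}\label{Fdef}
F(t):=7\int\Phi(\eta(t,\xi))\,dm.
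\end{equation}
For each $\ell$, which we suppress in the notation, let
$$w:=k^{2/7}\nabla y_\ell,\qquad W:=\chi w,\qquad X:=\zeta W^T,\qquad Z:=\nabla W=\chi\nabla w+\nabla\chi\,w^T,$$
and collect the error terms in
$$R:=\rho\,(|X|+|Z|)+|W|+|\nabla\chi||w|+\chi|g_\ell|.$$
Until $\rho$ is selected, the constants $K$ do not depend on it.

The matrix $\nabla w-2\zeta w^T$ is $k^{2/7}$ times the Hessian of $y_\ell$, and is therefore symmetric. Since $k\nabla y_\ell=k^{5/7}w$, the first equation in (\ref{local}) reads
$$\sum_{i,j}\sigma^{ij}(\partial_iw_j+5\zeta_iw_j)+\tau\cdot w=k^{-5/7}g_\ell.$$
Multiplying by $\chi$, and using $|\sigma-I|\le K\rho$ and the lower bound on $k$, we obtain
\begin{equation}\label{defect}
|\tr(Z+5X)|+|\sk(Z-2X)|\le KR.
\end{equation}
The second equation in (\ref{local}) gives $\partial_tk^{11/14}=\frac{11}{14}k^{-11/14}\sum_\ell w^T\hat\sigma w$. Differentiating in the direction $e_i$, we get
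$$7\,\partial_t\eta_i=\chi\,k^{-11/14}\sum_\ell\Big(2w^T\hat\sigma\,\partial_{e_i}w-\frac{11}2\zeta_i\,w^T\hat\sigma w+w^T(\partial_{e_i}\hat\sigma)w\Big).$$
We multiply by $2\eta_i$ and use $|\hat\sigma-I|\le K\rho$:
\begin{equation}\label{etadot}
7\,\partial_t\eta_i^2\le\sum_\ell\Big(\sum_j\big(4X_{ij}Z_{ij}-11X_{ij}^2\big)+K|X|R\Big).
\end{equation}
For almost every $\xi$, the function $t\mapsto\Phi(\eta)$ is the maximum of two continuously differentiable functions. It is therefore Lipschitz, and at almost every $t$ its derivative is that of an active branch. Where $\chi>0$, the vectors $\eta$ and $\zeta$ have the same active pairs, and where $\chi=0$, the quantities $\eta$, $X$ and $Z$ vanish. Thus (\ref{defect}), (\ref{etadot}), Lemma \ref{ptlem} and Young's inequality imply
$$7\,\partial_t\Phi(\eta)\le\sum_\ell\big(G(X,Z)+K|X|R\big)\le\sum_\ell\Big(-Q(Z)-\frac{c_0}2\big(|X|^2+|Z|^2\big)+KR^2\Big).$$
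Integrating with respect to $m$ and applying Lemma \ref{intlem}, we find, for almost every $t$,
\begin{equation}\label{Fdot}
\dot F\le\sum_\ell\int\Big(-\frac{c_0}4\big(|X|^2+|Z|^2\big)+KR^2\Big)dm.
\end{equation}

Next, we estimate the terms in $R$. The identity $\nabla\cdot(|\xi|^{-1-2\mu}\xi)=(2-2\mu)|\xi|^{-1-2\mu}$ gives $(1-\mu)\int|W|^2dm\le\rho\int|W||Z|\,dm$, and hence
$$\int|W|^2dm\le4\rho^2\int|Z|^2dm.$$
We now select $\rho$ so small that the contributions of $\rho(|X|+|Z|)$ and $|W|$ are absorbed by the negative term in (\ref{Fdot}). The density of $m$ is bounded on the support of $\nabla\chi$ and belongs locally to $L^{3/2}$. Therefore
$$\dot F\le K\sum_\ell\int_{|\xi|<\rho}|w|^2d\xi+K\|g\|_6^2.$$
Since $\sum_\ell|w|^2\le2k^{4/7}\partial_tk$, the time integral of the first term is at most $K\int_\Omega k(T)^{11/7}d\xi$. Also, $F(0)\le K$ because $k_0$ is smooth. We conclude that $F(T)\le KM$, where $M$ is the expression in parentheses on the right of (\ref{gainest}).

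Because $\Phi(\eta)\ge578|\eta|^2$, it follows that $\int_{|\xi|<s}|\nabla k(T)^{11/14}|^2d\xi\le KMs^{1+2\mu}$ for $s\le\rho/2$. In the original variables, this says that
$$\int_{\Omega\cap\{|\xi-\xi_0|<s\}}\big|\nabla k(T)^{11/14}\big|^2d\xi\le KM\,s^{r-2+2\mu}$$
for every $\xi_0\in\bar\Omega$ and every $s$ below a fixed radius. By the Dirichlet growth theorem of Morrey and Campanato \cite[Chapter III]{Giaquinta}, this bounds the $\Ho^\mu(\bar\Omega)$ seminorm of $k(T)^{11/14}$ by $K\sqrt M$. Together with $\|k(T)^{11/14}\|_2^2\le M$, this proves (\ref{gainest}). \hfill$\Box$

\begin{remark}
The field $k^{2/7}\nabla y_\ell$ lies between the gradient $\nabla y_\ell$, whose curl vanishes, and the flux $k\nabla y_\ell$, whose divergence is $g_\ell$. The exponent $2/7$ divides the effect of $\nabla k$ between the curl and the divergence in such a way that the term $-11X_{ij}^2$, which the update law supplies, can absorb both. The constants in (\ref{Qdef}) and (\ref{Phidef}) are tuned to make the two lemmas hold simultaneously in $\R^3$. The argument gives no information for $r\ge4$.
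\end{remark}

\section{Reaction-Diffusion PDEs}\label{pdesec}

We now consider the closed loop of \cite{SA}:
\begin{eqnarray}
\partial_tx&=&f(x)+\sum_{\ell=1}^pB_\ell\nabla\cdot(k\nabla y_\ell),\qquad y=Cx,\label{rd}\\
\nabla x_i\cdot\hat n&=&0\quad\mbox{on }\partial\Omega,\qquad i=1,\cdots,n,\label{bc}
\end{eqnarray}
where $k$ obeys (\ref{update}), $x(t,\xi)\in\R^n$, $B=[B_1\cdots B_p]\in\R^{n\times p}$, $C\in\R^{p\times n}$ is nonzero, and $f:\R^n\to\R^n$ is smooth with Jacobian $J$. The initial state $x_0$ is smooth on $\bar\Omega$ and satisfies (\ref{bc}). A bar denotes the average over $\Omega$ and a tilde the deviation from it, as in $\tilde x=x-\bar x$.

The first assumption is the one made in \cite{SA}.
\begin{assumption}\label{OFP}
For some convex set $\mathcal X\subset\R^n$, some $\theta>0$ and some $P=P^T>0$,
$$PJ(x)+J(x)^TP\le\theta\,C^TC\quad\forall x\in\mathcal X,\qquad PB=C^T.$$
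\end{assumption}
This makes $PJ+J^TP$ negative semidefinite on the kernel of $C$. For the behavior as $t\to\infty$, we ask that it be definite there. This is no restriction when the full state is coupled.
\begin{assumption}\label{strict}
For every $x\in\mathcal X$ and every $v\ne0$ with $Cv=0$, we have $v^T\big(PJ(x)+J(x)^TP\big)v<0$.
\end{assumption}

Fix $\alpha=1/8$. We call a solution on $[0,t_f)$ \emph{classical} if, on $[0,T]\times\bar\Omega$ for each $T<t_f$, the output $y$ belongs to the parabolic H\"older space $\Ho^{1+\alpha/2,2+\alpha}$, and $x$, $\partial_tx$ and $\nabla x$ belong to $\Ho^{\alpha/2,\alpha}$.

\begin{theorem}\label{mainthm}
Let $r\le3$, let $\gamma$, $k_0$ and $x_0$ be as above, and suppose Assumption \ref{OFP} holds. The system (\ref{rd})-(\ref{bc}) with the update law (\ref{update}) has a unique maximal classical solution, defined on an interval $[0,t_f)$, and the following statements hold.
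\begin{enumerate}
\item[(a)] If $\mathcal X=\R^n$, or if $x$ takes its values in a compact subset of $\mathcal X$ on $[0,t_f)$, then $t_f=\infty$.
\item[(b)] If $x$ takes its values in a compact subset of $\mathcal X$ and Assumption \ref{strict} holds, then $k$ is bounded on $[0,\infty)\times\bar\Omega$, and there is a function $k_\infty\in W^{1,6}(\Omega)\subset\Ho^{1/2}(\bar\Omega)$ such that
\begin{equation}\label{concl}
\lim_{t\to\infty}\|k(t)-k_\infty\|_{W^{1,6}}=0,\qquad\lim_{t\to\infty}\ \max_{\xi\in\bar\Omega}|x(t,\xi)-\bar x(t)|=0.
\end{equation}
\end{enumerate}
\hfill$\Box$
\end{theorem}

The proof uses three standard estimates for scalar linear equations with homogeneous Neumann conditions. In each one, the coefficient $\kappa$ has a positive lower bound, on which the constant may depend.
\begin{enumerate}
\item[(L1)] $\|\nabla v\|_\infty\le K\|\nabla\cdot(\kappa\nabla v)\|_6$, where $K$ depends on $\|\kappa\|_{\Ho^\mu}$, and $\|\nabla v\|_{W^{1,6}}\le K\|\Delta v\|_6$. The first bound uses $r<6$. See \cite{Lieberman}.
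\item[(L2)] If $\kappa$ is continuous on $[0,T_0]\times\bar\Omega$ and $\partial_tv-\kappa\Delta v=h$, then the norms of $v$, $\partial_tv$ and the spatial derivatives of $v$ up to order two in $L^6((0,T)\times\Omega)$ are at most $K(\|h\|_{L^6}+\|v(0)\|_{W^{2,6}})$. See \cite{DHP}.
\item[(L3)] If $\kappa,h\in\Ho^{\alpha/2,\alpha}$, and $v(0)\in\Ho^{2+\alpha}$ satisfies the boundary condition, then the same equation has a unique solution in $\Ho^{1+\alpha/2,2+\alpha}$, with norm at most $K(\|h\|_{\Ho^{\alpha/2,\alpha}}+\|v(0)\|_{\Ho^{2+\alpha}})$. See \cite[Theorem IV.5.3]{LSU}.
\end{enumerate}
In (L2) and (L3), the constant is uniform over the intervals $[0,T]$ with $T\le T_0$.
\medskip

\noindent{\bf Proof of Theorem \ref{mainthm}:}
Take a singular value decomposition $CP^{-1/2}=U_1\Sigma U_2^T$, and use $U_2^TP^{1/2}x$ and $U_1^Ty$ as the new state and output. This preserves (\ref{update}) and gives $P=I$ and $C=B^T=\Sigma$. After discarding the outputs that vanish identically, we have $x=(u,z)$ and
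\begin{equation}\label{normal}
\partial_tu=f^u(u,z)+\Lambda g,\qquad\partial_tz=f^z(u,z),\qquad y=\Lambda u,
\end{equation}
where $\Lambda$ is a positive diagonal matrix, $g$ is given by (\ref{gdef}), and $z$ may be absent. It is enough to impose (\ref{bc}) on $u$, because $\nabla z\cdot\hat n$ then solves a homogeneous linear ODE with zero initial value at each boundary point.

\smallskip\noindent\emph{Step 1: Local existence and uniqueness.}
Let $\|\cdot\|_{\alpha;t}$ denote the norm of $\Ho^{\alpha/2,\alpha}([0,t]\times\bar\Omega)$. For $t$ in a bounded interval, the Cauchy--Schwarz inequality gives
\begin{equation}\label{volterra}
\Big\|\int_0^{\,\cdot}h\,ds\Big\|_{\alpha;t}\le K\Big(\int_0^t\|h\|_{\alpha;s}^2\,ds\Big)^{1/2}.
\end{equation}
Given $\hat u$ in a ball of $\Ho^{1+\alpha/2,2+\alpha}([0,T]\times\bar\Omega)$ with $\hat u(0)=u_0$, determine $z$ and $k$ from their ODEs with $\hat u$ in place of $u$. Then use (L3) to solve
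$$\partial_tu-\Lambda^2k_0\Delta u=\Lambda^2\big((k-k_0)\Delta\hat u+\nabla k\cdot\nabla\hat u\big)+f^u(\hat u,z),\qquad u(0)=u_0.$$
The functions $\hat u-u_0$, $z-z_0$, $k-k_0$ and $\nabla(k-k_0)$ are time integrals. By (\ref{volterra}), their norms $\|\cdot\|_{\alpha;T}$, and their Lipschitz constants as functions of $\hat u$, are $O(T^{1/2})$ on the ball. The same holds for $\nabla(\hat u-u_0)$ by interpolation, since it vanishes at $t=0$ and is bounded in $\Ho^{(1+\alpha)/2,1+\alpha}$. For a large ball and small $T$, the map $\hat u\mapsto u$ is therefore a contraction of the ball into itself. Its fixed point is a classical solution. The existence time is bounded below in terms of $\min k_0$ and the initial value of
\begin{equation}\label{contnorm}
\|u\|_{\Ho^{2+\alpha}}+\|z\|_{\Ho^{1+\alpha}}+\|k\|_{\Ho^{1+\alpha}}.
\end{equation}

For two classical solutions $(x,k)$ and $(x',k')$, we have the pointwise identity
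$$2(k\nabla y-k'\nabla y')\cdot\nabla(y-y')=(k+k')|\nabla(y-y')|^2+(k-k')\big(|\nabla y|^2-|\nabla y'|^2\big).$$
Integration by parts and (\ref{update}) then yield
\begin{equation}\label{two}
\frac d{dt}\int_\Omega\Big(|x-x'|^2+\frac{(k-k')^2}{2\gamma}\Big)+\int_\Omega(k+k')|\nabla(y-y')|^2=2\int_\Omega(x-x')^T\big(f(x)-f(x')\big).
\end{equation}
This is a form of the monotonicity used in \cite{Laptev}. Since $f$ is locally Lipschitz, it implies uniqueness. Thus there is a unique maximal solution, and if $t_f<\infty$, then (\ref{contnorm}) is unbounded on $[0,t_f)$.

Next, we apply (\ref{two}) to the solution and its shift by a time $\epsilon$, integrate in time, divide by $\epsilon^2$, and let $\epsilon\to0$. The difference quotients of $x$ and $k$ converge uniformly, so those of $\nabla y$ are bounded in $L^2$. Writing time derivatives as subscripts, we conclude by weak lower semicontinuity that $\nabla y_t$ exists in $L^2((0,t)\times\Omega)$ and
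\begin{equation}\label{energy}
E(t)+2\int_0^t\!\!\int_\Omega k|\nabla y_t|^2\le E(0)+2\int_0^t\!\!\int_\Omega x_t^TJ(x)x_t,\qquad E:=\int_\Omega\Big(|x_t|^2+\frac{k_t^2}{2\gamma}\Big).
\end{equation}
Note that $k_t^2=\gamma^2|\nabla y|^4$.

\smallskip\noindent\emph{Step 2: A criterion for convergence of the gain.}
Suppose that $t_f\le\infty$ and
\begin{equation}\label{crit}
\sup_{t<t_f}\|k(t)\|_2+\int_0^{t_f}\|g\|_6^2\,dt<\infty.
\end{equation}
By Theorem \ref{gainthm}, $k(t)$ is bounded in $\Ho^\mu(\bar\Omega)$ on $[0,t_f)$. From (L1) and $\Delta y=(g-\nabla k\cdot\nabla y)/k$, we then obtain
$$\|\nabla y\|_\infty\le K\|g\|_6,\qquad\|\nabla y\|_{W^{1,6}}\le K\|g\|_6\big(1+\|\nabla k\|_6\big),$$
with $K$ independent of $t$. Substituting in (\ref{update}), we get
$$\|k_t\|_{W^{1,6}}\le K\|\nabla y\|_\infty\|\nabla y\|_{W^{1,6}}\le K\|g\|_6^2\big(1+\|k\|_{W^{1,6}}\big).$$
Gronwall's inequality now shows that (\ref{crit}) implies
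\begin{equation}\label{conseq}
\int_0^{t_f}\big(\|k_t\|_{W^{1,6}}+\|\nabla y\|_\infty^2\big)\,dt<\infty.
\end{equation}
In particular, $k(t)$ converges in $W^{1,6}$, and hence uniformly, as $t\to t_f$.

\smallskip\noindent\emph{Step 3: Proof of (a).}
Suppose that $t_f<\infty$. Assumption \ref{OFP} gives $2x_t^TJx_t\le\theta|y_t|^2$. By (\ref{energy}) and Gronwall's inequality, $E$ is bounded and $u_t\in L^2(0,t_f;H^1)$. Hence $\|x\|_2$, $\|k\|_2$ and $\|\nabla u\|_4$ are bounded, and $u$ is bounded because $r<4$. If $\mathcal X=\R^n$, then Assumption \ref{OFP} also gives $z^T(f^z(u,z)-f^z(u,0))\le0$, so that $\partial_t|z|^2\le K|z|$. Thus $x$ is bounded under either hypothesis of (a). Since $H^1\subset L^6$, we have $g=\Lambda^{-1}(u_t-f^u)\in L^2(0,t_f;L^6)$, and (\ref{crit}) holds.

By Step 2, $k$ extends continuously to $[0,t_f]\times\bar\Omega$ and $\|\nabla k\|_6$ is bounded. We write the equation for $u$ as
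\begin{equation}\label{nondiv}
u_t-\Lambda^2k\Delta u=\Lambda^2\nabla k\cdot\nabla u+f^u(x).
\end{equation}
For every $\epsilon>0$, interpolation gives $\|\nabla k\cdot\nabla u\|_6\le K\|\nabla u\|_\infty\le\epsilon\|u\|_{W^{2,6}}+K_\epsilon$. Applying (L2) to each component and absorbing the first term, we bound $u_t$ and the second derivatives of $u$ in $L^6((0,t_f)\times\Omega)$. Since $\alpha<1-(r+2)/6$, the parabolic Sobolev embedding \cite[Lemma II.3.3]{LSU} bounds $u$ and $\nabla u$ in $\Ho^{\alpha/2,\alpha}$ up to time $t_f$. The ODEs for $k$, $z$ and $\nabla z$ then bound these three functions in the same space.

Let $N(t)$ be the norm of $u$ in $\Ho^{1+\alpha/2,2+\alpha}([0,t]\times\bar\Omega)$. By (\ref{update}), $\nabla k_t$ is an affine function of the second derivatives of $u$, with coefficients that are now bounded in $\Ho^{\alpha/2,\alpha}$. Applying (L3) to (\ref{nondiv}) and then using (\ref{volterra}), we get
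$$N(t)^2\le K\big(1+\|\nabla k\|_{\alpha;t}^2\big)\le K+K\int_0^tN(s)^2ds,\qquad t<t_f.$$
Thus $N(t)$ and $\|\nabla k\|_{\alpha;t}$ are bounded, and so is (\ref{contnorm}). This contradicts Step 1, and we conclude that $t_f=\infty$.

\smallskip\noindent\emph{Step 4: Proof of (b).}
We verify (\ref{crit}) with $t_f=\infty$. The values of $x$ and $\bar x$ lie in a compact convex subset of $\mathcal X$, on which $f$ and $J$ are bounded and Lipschitz. All constants in this step are independent of time.

We begin with the Lyapunov function of \cite{SA}, namely $V=\int_\Omega\big(|\tilde x|^2+\gamma^{-1}(k-k^*)^2\big)$. For a sufficiently large constant $k^*$, Assumption \ref{OFP} and the Poincar\'e inequality give
$$\dot V=2\int_\Omega\tilde x^T\big(f(x)-f(\bar x)\big)-2k^*\|\nabla y\|_2^2\le\theta\|\tilde y\|_2^2-2k^*\|\nabla y\|_2^2\le0.$$
Since $k|\nabla y|^2=\partial_t(k^2)/(2\gamma)$, it follows that
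\begin{equation}\label{first}
\sup_{t\ge0}\|k(t)\|_2+\int_0^\infty\!\!\int_\Omega k|\nabla y|^2<\infty.
\end{equation}
Next, we differentiate the equation for $z$ with respect to $\xi$. By Assumption \ref{strict}, compactness and Young's inequality, there is $\delta>0$ such that
\begin{equation}\label{zgrad}
\partial_t|\nabla z|^2\le-\delta|\nabla z|^2+K|\nabla y|^2
\end{equation}
at every point. Together with (\ref{first}) and the Sobolev--Poincar\'e inequality, this yields
\begin{equation}\label{second}
\int_0^\infty\|\tilde x\|_6^2\,dt\le K\int_0^\infty\|\nabla x\|_2^2\,dt<\infty.
\end{equation}

Because $g$ has zero average, $\bar x_t$ is the average of $f(x)$ and is bounded. Subtracting the averages in (\ref{normal}), we obtain
\begin{equation}\label{dev}
\tilde x_t=(\Lambda g,0)+\widetilde{f(x)},\qquad\big\|\widetilde{f(x)}\big\|_q\le K\|\tilde x\|_q\quad(q=2,6).
\end{equation}
We multiply by $\tilde x_t$ and integrate by parts to get, for almost every $t$,
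\begin{equation}\label{xt}
\|\tilde x_t\|_2^2\le2\int_\Omega k|\nabla y||\nabla y_t|+K\|\tilde x\|_2^2.
\end{equation}
The average may keep moving forever, as on a limit cycle, so we remove it from $E$ and define
$$E_0:=E-|\Omega||\bar x_t|^2=\int_\Omega\Big(|\tilde x_t|^2+\frac{k_t^2}{2\gamma}\Big).$$
Since $\frac d{dt}|\Omega||\bar x_t|^2=2\bar x_t^T\int_\Omega J(x)x_t$, inequality (\ref{energy}) becomes
\begin{equation}\label{energy0}
E_0(t)+2\int_0^t\!\!\int_\Omega k|\nabla y_t|^2\le E_0(0)+2\int_0^t\!\!\int_\Omega\tilde x_t^TJ(x)x_t.
\end{equation}
Using $\int_\Omega\tilde x_t=0$, followed by (\ref{xt}) and Young's inequality, we have
\begin{align*}
2\int_\Omega\tilde x_t^TJ(x)x_t&=2\int_\Omega\tilde x_t^TJ(x)\tilde x_t+2\int_\Omega\tilde x_t^T\big(J(x)-J(\bar x)\big)\bar x_t\le K\big(\|\tilde x_t\|_2^2+\|\tilde x\|_2^2\big)\\
&\le\int_\Omega k|\nabla y_t|^2+K\int_\Omega k|\nabla y|^2+K\|\tilde x\|_2^2.
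\end{align*}
The last two terms are integrable over $[0,\infty)$ by (\ref{first}) and (\ref{second}). Thus (\ref{energy0}) gives
\begin{equation}\label{third}
\sup_{t\ge0}\|\nabla y\|_4+\int_0^\infty\|\nabla y_t\|_2^2\,dt<\infty.
\end{equation}
From (\ref{dev}) and the Sobolev--Poincar\'e inequality, $\|g\|_6\le K(\|\nabla y_t\|_2+\|\tilde x\|_6)$. Hence (\ref{crit}) holds, and Step 2 proves the boundedness of $k$ and the first limit in (\ref{concl}).

Finally, $\|\nabla y\|_2^2$ and its time derivative are integrable by (\ref{first}) and (\ref{third}), so $\|\nabla y\|_2\to0$. Interpolation with (\ref{third}) gives $\|\nabla u\|_{7/2}\to0$. Moreover, (\ref{zgrad}) and (\ref{conseq}) imply
$$\|\nabla z(t)\|_\infty^2\le e^{-\delta t}\|\nabla z(0)\|_\infty^2+K\int_0^te^{-\delta(t-s)}\|\nabla y(s)\|_\infty^2\,ds\to0.$$
Since $r<7/2$, we conclude that $\|\tilde x\|_\infty\le K\|\nabla x\|_{7/2}\to0$, which is the second limit in (\ref{concl}). \hfill$\Box$

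\begin{remark}\label{rect}
The compactness hypothesis in Theorem \ref{mainthm} concerns only the state, and can often be verified without any information on the gain. Suppose that $BC$ is diagonal and that $f$ points strictly inward on each face of a closed rectangle whose interior contains the values of $x_0$. If a diffusing component $x_i$ is the first to reach an upper face, then its gradient vanishes and $\Delta x_i\le0$ at the point of contact. This is also true at a boundary point, by (\ref{bc}). Hence $\partial_tx_i\le f_i(x)<0$ there, which is impossible. Lower faces and components that do not diffuse are treated in the same way, so the state stays in the rectangle.
\end{remark}

\begin{remark}
Assumption \ref{strict} is used only to obtain (\ref{zgrad}). We do not know whether the gain remains bounded as $t\to\infty$ without it. The proofs also rely on $\min k_0>0$, although this minimum may be arbitrarily small.
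\end{remark}

\begin{example}
Consider the bistable medium with $B=C=1$ and $f(x)=x-x^3$, whose graph version was simulated in \cite{SA}. Assumption \ref{OFP} holds on $\R$, Assumption \ref{strict} is void, and Remark \ref{rect} applies to every interval $[-a,a]$ with $a>1$. Next, consider the FitzHugh--Nagumo medium
$$f(x)=\begin{bmatrix}x_1-x_1^3-x_2+I_0\\ \epsilon(x_1-bx_2)\end{bmatrix},\qquad B=C^T=\begin{bmatrix}1\\0\end{bmatrix},\qquad\epsilon,b>0,$$
in which only the voltage $x_1$ is coupled. With $P=\operatorname{diag}(1,1/\epsilon)$, we have $PJ+J^TP=\operatorname{diag}(2-6x_1^2,\,-2b)$, so both assumptions hold on $\R^2$. Remark \ref{rect} applies to the rectangle $|x_1|\le a$, $|x_2|\le2a/b$ whenever $a^3>a+2a/b+|I_0|$.

For both media, on every smooth bounded connected domain of dimension at most three, each smooth initial condition that satisfies (\ref{bc}) and $k_0>0$ therefore produces a global classical solution for which (\ref{concl}) holds. This includes the parameter values at which the FitzHugh--Nagumo system oscillates. The same conclusion holds for equation (\ref{gdk}) with Neumann conditions, where $f=0$ and the maximum principle bounds the state.
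\end{example}

\end{document}
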